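# Distribution-Free Learning of Approximate Equilibria in Inventory Competition with General Substitution

Claude

*Autonomous unpublished manuscript*

Suppose that $N$ firms stock substitutable, divisible goods, and that each customer tries the firms in an order of her own until she finds one in stock. The number of customers, their search orders and their timing have an arbitrary unknown joint distribution. Periods are iid, and total demand has a finite second moment. We ask how long it takes firms that share a calendar, but see only their own sales, to learn an equilibrium. Our main result is a rule that needs only polynomially many periods. If all firms use it, their stocking levels form an $\epsilon$-Nash equilibrium in all but an expected fraction $\epsilon$ of the periods, once the horizon exceeds a polynomial in $N$, $1/\epsilon$ and the second moment. The same holds for order-up-to levels when inventory is carried over. The rule signals through stock levels and uses exponential computation. We also prove two limits. Computing an approximate equilibrium is PPAD-hard even with a single random substitution attempt, and no sales-only rules converge almost surely to an equilibrium point in every three-firm market.

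*Key words:* inventory competition, dynamic consumer choice, learning, equilibrium

## 1. Introduction

This paper asks whether firms that compete on availability can learn an equilibrium from their own sales, in a number of periods polynomial in the number of firms, when the pattern of substitution is unrestricted.

Equilibria of inventory competition were studied by Parlar (1988), Lippman and McCardle (1997) and Netessine and Rudi (2003). Mahajan and van Ryzin (2001) allowed a random sequence of customers with arbitrary rankings, and proved uniqueness in the symmetric case. The learning question comes from Zeinalzadeh, Alptekinoğlu and Arslan (n.d.), henceforth ZAA. They showed that the rule of Burnetas and Smith (2000) converges almost surely when unserved customers switch once and in fixed proportions. Their proof rests on a contractive best response and gives no rate. Zeinalzadeh et al. (2012) and Rakhshan (2016) treat two firms. Other convergence results need a monotone game (Bravo et al. 2018), a property recently verified for particular newsvendor games (ICML 2026). Regret testing needs no such structure in generic finite games, but it searches over profiles at random (Foster and Young 2006, Germano and Lugosi 2007). In general $N$-player games an exponential delay is unavoidable, even for approximate equilibria (Hart and Mansour 2010, Babichenko 2016, Babichenko and Rubinstein 2017).

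We show that inventory competition escapes this barrier, in a model that contains both ZAA's model and that of Mahajan and van Ryzin. If the firms are numbered and total demand is at most one, they reach an $\epsilon$-equilibrium with high probability in $\tilde O(N^{11}\epsilon^{-6})$ periods (Theorem 1). If they know neither $N$ nor the scale of demand, and demand has a finite second moment, they are at an $\epsilon$-equilibrium in most periods after a polynomial horizon (Theorem 2). We know of no earlier polynomial bound for general substitution. The result concerns what sales data make possible, and we do not offer the rule as a description of managers. Theorems 3 and 4 show that two features of ZAA's result, cheap computation and almost sure convergence to a point, do not extend to this model. The first of these conclusions assumes that PPAD is intractable.

Two structural facts drive the proof. Every demand realization, however complicated, is close to one with a short description. Also, whenever one group of firms noticeably affects the sales of the rest, some member of the group can send a message to one of the rest through those sales.

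Several tools are borrowed. We describe sales by cutoffs, as Azevedo and Leshno (2016) do for stable matchings. Goldberg and Roth (2013) find equilibria of concisely described games by proposing a profile and learning from its refutation. We use their idea with a multiplicative update of the kind in Hardt and Rothblum (2010). Signaling through actions is familiar from uncoupled dynamics (Hart and Mansour 2010, Babichenko 2012). Target levels under carryover appear in Huh and Rusmevichientong (2009).

Our notation is as follows: $\|\cdot\|$ is the $\ell_1$ norm; vector inequalities, maxima and positive parts are coordinatewise; $e_i$ is the $i$th unit vector; $(z,y_{-i})$ is $y$ with its $i$th coordinate replaced by $z$; $y^A$ is $y$ with the coordinates outside $A$ replaced by zero; $|\omega|$ is the total mass of a measure $\omega$; and $\tilde O$ hides polylogarithmic factors in the number of firms or labels, $1/\epsilon$ and the inverse failure probability.

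## 2. Model

Each firm carries one divisible product. A customer is described by when she would visit each firm if she were still unserved. Her plans do not depend on the stocking decisions, although her purchase does.

### 2.1. One-Shot Inventory Competition Model

The selling period is the interval $(0,1]$. An *itinerary* is a vector $u\in((0,1]\cup\{\infty\})^N$ whose finite coordinates are distinct. Here $u_i$ is the time of the visit to firm $i$, and $u_i=\infty$ means that firm $i$ is unacceptable. A *scenario* is a finite Borel measure $\omega$ on itineraries such that $\omega\{u_i=a\}=0$ for all $i$ and all $a\in(0,1]$.

Given *cutoffs* $\tau\in[0,1]^N$, a customer buys from the firm with the smallest $u_i$ among those with $u_i\le\tau_i$. She buys nothing if there is no such firm. Let $\Psi_i^\omega(\tau)$ be the mass that buys from firm $i$. The cutoffs *clear* a stock vector $y\in\mathbb R_+^N$ if, for all $i$,

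$$\Psi_i^\omega(\tau)\le y_i,\qquad\text{with equality if }\tau_i<1.$$

Thus a firm stops selling only when it is sold out. Sales and leftovers are

$$s(y,\omega):=\Psi^\omega(\tau),\qquad \ell(y,\omega):=y-s(y,\omega).$$

Appendix A shows that clearing cutoffs exist and that all of them give the same sales. A *market* is the distribution of a random scenario.

To obtain ZAA's model, let a mass $d_j$ visit firm $j$ at a time $v$ uniform on $(0,1/2]$, and let a fraction $\alpha_{i,j}$ of these customers have a second visit, to firm $i$, at time $v+1/2$. Then

$$s_i=\min\Big\{y_i,\ d_i+\sum_j\alpha_{i,j}(d_j-y_j)^+\Big\}.$$

In the model of Mahajan and van Ryzin, $m$ customers arrive in turn, and each fills a quantity $Q_k$ from the available goods in order of preference. To obtain it, give the $k$th customer mass $Q_k$ and place her $r$th visit at time $((k-1)N+r-v)/(mN)$, with $v$ uniform on $[0,1)$.

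Firm $i$ has salvage value $q_i$, unit cost $c_i$ and price $r_i$, with $q_i<c_i<r_i$. Its expected profit, divided by $r_i-q_i$, is

$$g_i(y):=E[s_i(y,\omega)]-\kappa_iy_i,\qquad \kappa_i:=\frac{c_i-q_i}{r_i-q_i}.\tag{1}$$

Its critical ratio is $1-\kappa_i$.

**Assumption 1.** *$0<\kappa_i<1$ for all $i$, and $V:=E[|\omega|^2]<\infty$.*

Define

$$\Delta(y):=\max_i\ \sup_{z\ge0}\ \big(g_i(z,y_{-i})-g_i(y)\big).$$

We call $y$ an *$\epsilon$-equilibrium* if $\Delta(y)\le\epsilon$, and an *equilibrium* if $\Delta(y)=0$.

**Proposition 1.** *Under Assumption 1 an equilibrium exists. Every neighborhood of the set of equilibria contains all $\epsilon$-equilibria for some $\epsilon>0$.*

*Proof.* By Claim 1 in Appendix A, $g_i$ is Lipschitz, and it is concave in $y_i$. Also $g_i(0,y_{-i})=0$ and $g_i(y)\le E|\omega|-\kappa_iy_i$. Strategies can therefore be restricted to compact intervals, and Theorem 1 of Rosen (1965) gives existence. The second statement holds because $\Delta$ is continuous and $\{\Delta\le1\}$ is compact. ∎

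We now state the two structural facts. An *elementary scenario of size $K$* is specified by a $K\times N$ matrix $(m_{ki})$ with entries in $\{1,\dots,NK,\infty\}$ whose finite entries are distinct. Row $k$ contributes mass $1/K$, with itineraries $u_i=(m_{ki}-v)/(NK)$ and $v$ uniform on $[0,1)$. It describes $K$ equal customers whose visits are interleaved in a given order. The set $\Omega_K$ of these scenarios satisfies

$$\log|\Omega_K|\le NK\log(NK+1).\tag{2}$$

**Proposition 2.** *Let $K\ge N$. For every scenario with $|\omega|\le1$ there is an $\hat\omega\in\Omega_K$ such that*

$$\sup_{y\ge0}\|s(y,\omega)-s(y,\hat\omega)\|\le8\sqrt{N\log(8K)/K}.$$

**Proposition 3.** *Let $|\omega|\le1$. For $i\ne j$ put $w_{ij}(\omega):=s_j(e_j,\omega)-s_j(e_i+e_j,\omega)$. Then for every set $A$ of firms and every $y\ge0$,*

$$\sum_{j\in A}\big|s_j(y,\omega)-s_j(y^A,\omega)\big|\le\sum_{i\notin A,\ j\in A}w_{ij}(\omega).$$

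Both are proved in Appendix A. Proposition 3 bounds the influence of outsiders on $A$, at every stock vector, by quantities that can be measured with two firms in stock at a time.

### 2.2. Repeated Inventory Competition Model

In period $t=1,2,\dots$, firm $i$ chooses a *level* $y_{i,t}\ge0$. If goods are perishable, the stock vector is $x_t=y_t$. If they are carried over, the levels are order-up-to levels, so that $x_1=y_1$ and

$$x_{t+1}=\max\{y_{t+1},\ \ell(x_t,\omega_t)\}.$$

In either case firm $i$ then observes its sales $s_{i,t}:=s_i(x_t,\omega_t)$.

**Assumption 2.** *The scenarios $\omega_1,\omega_2,\dots$ are iid, and all firms start in period 1.*

With carryover and a unit holding cost $h_i>0$, constant levels $y$ earn firm $i$ the long-run average profit $(r_i-c_i+h_i)g_i(y)$, where now $\kappa_i=h_i/(r_i-c_i+h_i)$. So (1) also describes the game among constant order-up-to policies, and our statements about carryover refer to this game. Olsen and Parker (2014) discuss how such equilibria relate to Markov perfect equilibria.

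A *sales-only rule* chooses $y_{i,t}$ from $\kappa_i$, the firm's own past levels and sales, and private randomness. A firm never sees its lost demand, or the costs, levels or sales of a rival.

## 3. Learning in Repeated Inventory Competition

Suppose for a moment that the firms could talk. They could keep a forecast of each firm's profit function and try out an equilibrium of the forecast game. A firm that found a better level would announce it, and its forecast would be corrected. By Proposition 2, the truth is close to a mixture over a finite set whose logarithmic size is polynomial. This limits the number of corrections.

The firms cannot talk, and some may be unable to affect others at all. By Proposition 3, however, a firm can ignore every rival from which no chain of messages can reach it. The rule below is arranged so that each firm needs only the messages it can receive.

Assume first that the firms hold distinct labels in $\{1,\dots,n\}$, where $n\ge2$. An unused label is treated as a firm that no customer visits and that never holds stock. All definitions of Section 2, including that of $\Omega_K$, are read with $n$ in place of $N$. Given $\epsilon,\delta\in(0,1)$, put

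$$\lambda:=\frac{\epsilon}{7},\qquad\theta:=\frac{\lambda}{4n^2},\qquad H:=\Big\lceil\frac{6n}{\lambda}\Big\rceil,\qquad\Gamma:=\Big\{0,\frac1H,\dots,1\Big\}.$$

Let $K$ be the least integer with $K\ge n$ and $8\sqrt{n\log(8K)/K}\le\lambda/2$, and put

$$\Sigma:=\Omega_K\times\{0,1\},\qquad R:=n\big\lceil2\lambda^{-2}\log|\Sigma|\big\rceil+1.$$

Time is divided into *blocks* of $M$ periods, with $M$ given in (4). Levels are constant within a block, and the blocks follow a fixed timetable. A firm whose level in a block is 1 records

$$\bar s_i(z):=\frac1M\sum_{t\text{ in the block}}\min\{z,s_{i,t}\},\qquad z\in\Gamma.$$

**Step 1 (links).** For each ordered pair of distinct labels $(i,j)$ there is one block with levels $e_j$ and one with levels $e_i+e_j$. Let $a^0_{ij}$ and $a^1_{ij}$ be the values of $\bar s_j(1)$ in these blocks. Firm $j$ declares a *link* $i\to j$ if $a^0_{ij}-a^1_{ij}>4\theta$.

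From then on, firm $i$ sends a bit $b$ to firm $j$ by a block with levels $be_i+e_j$. If there is a link, firm $j$ decodes the bit according to which of $a^0_{ij},a^1_{ij}$ is nearer to $\bar s_j(1)$. Otherwise it ignores the block.

A *broadcast* of $m$-bit messages works as follows. Each firm keeps a table with $n$ rows, each holding a flag and $m$ bits, and initially fills in only its own row. In a sweep, $i$ sends its table to $j$ for every ordered pair $(i,j)$, and $j$ copies any new rows that it decodes. A broadcast consists of $n$ sweeps, so it takes at most $n^4(m+1)$ blocks.

**Step 2 (ancestors).** Each firm broadcasts the list of its incoming links. Let $A_j$ consist of $j$ and all firms with a directed path of links to $j$. A *component* is a maximal set of firms with the same set $A_j$.

For $\sigma=(\hat\omega,\zeta)\in\Sigma$, define

$$\phi_i(y,\sigma):=s_i(y^{A_i},\hat\omega)-\zeta y_i.$$

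A *forecast* for firm $i$ is a distribution $\nu_i$ on $\Sigma$, initially uniform. It predicts the profit $\hat g_i(y):=E_{\nu_i}[\phi_i(y,\sigma)]$. Firm $j$ keeps a copy of $\nu_i$ for every $i\in A_j$.

**Step 3 (rounds).** The following is repeated $R$ times.

(a) *Proposal.* A profile $y$ is constructed one component at a time, ancestors first. For a component $W$, take the lexicographically first point of $\Gamma^W$ at which no $i\in W$ can raise $\hat g_i$ by more than $\lambda$ by moving within $\Gamma$. Firm $j$ carries out this calculation for the components contained in $A_j$.

(b) *Test.* For each label $i$ there is one block with levels $(1,y_{-i})$. Firm $i$ finds a $z\in\Gamma$ that maximizes its estimated gain

$$\bar s_i(z)-\bar s_i(y_i)-\kappa_i(z-y_i).$$

It *accepts* if this gain is at most $5\lambda$. It also accepts if it accepted in the previous round and $y^{A_i}$ has not changed. Otherwise it *objects with $z$*.

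(c) *Correction.* The responses are broadcast. If firm $i$ objected with $z$, every copy of its forecast is replaced by

$$\nu_i'(\sigma)\ \propto\ \nu_i(\sigma)\exp\Big(\lambda\big[\phi_i((z,y_{-i}),\sigma)-\phi_i(y,\sigma)\big]\Big).\tag{3}$$

After the last round, each firm keeps its coordinate of the last proposal. If decoding errors ever leave an instruction undefined, the firm uses level 0.

The total number $B$ of blocks depends only on $n$ and $\epsilon$. We set

$$M:=\big\lceil5\theta^{-2}\log\big(2n(H+1)B/\delta\big)\big\rceil.\tag{4}$$

Our main results follow. They are proved in Appendices B and C, and both hold with or without carryover.

**THEOREM 1.** *Let Assumptions 1 and 2 hold, and let the firms have distinct labels in $\{1,\dots,n\}$. Suppose that*

$$E(|\omega|-1)^+\le\frac{\epsilon}{84n^2},\tag{5}$$

*as is the case when total demand never exceeds one. Let all firms follow Steps 1–3, starting with at most one unit each on hand. Then their levels are constant after $\tilde O(n^{11}\epsilon^{-6})$ periods, and with probability at least $1-\delta$ the final levels form an $\epsilon$-equilibrium.*

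Restarting the procedure with random labels and growing units removes the need to know the number of firms or the scale of demand.

**THEOREM 2.** *There are a sales-only rule, the same for every firm and every $N$, and an absolute constant $C$ with the following property. If Assumptions 1 and 2 hold and all firms use the rule, then for all $\epsilon\in(0,1)$ and $T\ge1$,*

$$E\left[\frac{\#\{t\le T:\Delta(y_t)>\epsilon\}}{T}\right]\le C\,\big(N^2+V+1/\epsilon\big)\,T^{-1/43}.$$

*Moreover, with probability one, the fraction of periods in which $y_t$ lies in any given neighborhood of the set of equilibria tends to one.*

We have not tried to optimize the exponents. Like ZAA, we assume that the firms follow the rule, and we do not claim that following it is an equilibrium of the repeated game. With carryover, the theorems concern order-up-to levels. A firm with very little demand may be left holding stock that it ordered while learning.

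The rule stores distributions on an exponentially large set. Some heavy computation appears unavoidable as soon as fixed switching proportions are replaced by switching probabilities, however small.

**THEOREM 3.** *For each rational $a\in(0,1]$ there is an $\epsilon>0$ such that finding an $\epsilon$-equilibrium is PPAD-hard in the following class of markets. Each firm has one first-choice customer with probability $1/2$, and none otherwise. She wants one unit. With probability at most $a$ she has a second choice, drawn from at most three rivals, to which she takes her unmet demand after all first visits are over. The draws of demands and second choices are independent.*

Consequently, unless every problem in PPAD has a randomized polynomial-time algorithm, no polynomial-time rule reaches an $\epsilon$-equilibrium in all these markets within polynomially many periods with probability at least $1/2$. One could otherwise simulate the rule and check each profile that it plays.

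The last result holds whatever computation is allowed.

**THEOREM 4.** *Let $N=3$, let goods be perishable, and let $\kappa=(5/6,1/2,1/2)$. For any three sales-only rules there is a market with $|\omega|\le5/2$ in which, with positive probability, $y_t$ fails to converge to an equilibrium.*

Theorems 3 and 4 are proved in Appendices D and E. Theorem 4 concerns convergence to a point. We do not settle whether the distance from $y_t$ to the set of equilibria can always be made to vanish without exceptional periods.

## Appendix A: Sales Function

Concavity and monotonicity properties of the following kind were established for sequential customers by Mahajan and van Ryzin (2001).

**CLAIM 1.** *Fix a scenario. Every $y\ge0$ has clearing cutoffs, and all of them give the same sales. Moreover:*

*(a) $\|(\ell(y)-\ell(y'))^+\|\le\|(y-y')^+\|$. Hence $\ell$ is nondecreasing, $\|\ell(y)-\ell(y')\|\le\|y-y'\|$, and $\|s(y)-s(y')\|\le2\|y-y'\|$.*

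*(b) If $s(y)\le y'\le y$, then $s(y')=s(y)$.*

*(c) If $0\le z\le y_i$, then $s_i(z,y_{-i})=\min\{z,s_i(y)\}$. In particular, $s_i$ is concave in $y_i$, with slopes in $[0,1]$.*

*Proof.* The function $\Psi_i$ is continuous because visit times have no atoms. It is nondecreasing in $\tau_i$, nonincreasing in $\tau_{-i}$, and zero when $\tau_i=0$. So the map with coordinates

$$\tau\mapsto\max\{a\in[0,1]:\Psi_i(a,\tau_{-i})\le y_i\}$$

is well defined and nondecreasing. By Tarski's theorem it has a fixed point, and by continuity this point clears $y$.

(a) Let $\tau$ and $\tau'$ clear $y$ and $y'$, with leftovers $\ell$ and $\ell'$. Put

$$U:=\{i:\tau_i>\tau_i'\text{ or }\ell_i>\ell_i'\}.$$

If $\tau_i>\tau_i'$ then $\ell_i'=0$, and if $\ell_i>\ell_i'$ then $\tau_i=1$. Hence $\tau_i\ge\tau_i'$ and $\ell_i\ge\ell_i'$ on $U$. The reverse inequalities hold off $U$.

Consider a customer who buys from $i\in U$ under $\tau'$. Since $u_i\le\tau_i$, she buys under $\tau$ from some $j$ with $u_j\le u_i$. If $j\notin U$, then $u_j<u_i$ and $u_j\le\tau_j\le\tau_j'$, which contradicts her choice under $\tau'$. Therefore $\sum_{i\in U}\Psi_i(\tau)\ge\sum_{i\in U}\Psi_i(\tau')$, and

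$$\|(\ell-\ell')^+\|=\sum_{i\in U}(\ell_i-\ell_i')\le\sum_{i\in U}(y_i-y_i')\le\|(y-y')^+\|.$$

Taking $y=y'$ shows that sales do not depend on the clearing cutoffs.

(b) Cutoffs that clear $y$ also clear $y'$.

(c) For $z\ge s_i(y)$, use (b). For smaller $z$, part (a) gives $\ell_i(z,y_{-i})\le\ell_i(s_i(y),y_{-i})=0$. ∎

The next claim shows that an error in describing the customers is not amplified by a cascade of stockouts.

**CLAIM 2.** *Let $\tau$ clear $y$ in scenario $\omega$. Let $\omega'$ be another scenario, and let $\tau'$ be cutoffs with $\tau_i'=1$ whenever $\tau_i=1$. Then*

$$\|s(y,\omega)-s(y,\omega')\|\le\|\Psi^\omega(\tau)-\Psi^{\omega'}(\tau')\|.$$

*Proof.* Put $y':=\Psi^{\omega'}(\tau')+\ell(y,\omega)$. If $\tau_i'<1$, then $\tau_i<1$ and so $\ell_i(y,\omega)=0$. Thus $\tau'$ clears $y'$ in $\omega'$, and $\ell(y',\omega')=\ell(y,\omega)$. The left side of the claim therefore equals $\|\ell(y,\omega')-\ell(y',\omega')\|$. By Claim 1(a) this is at most $\|y-y'\|$, which is the right side. ∎

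In particular, $s(y,\omega)$ is a Lipschitz function of the continuous function $\Psi^\omega$, so it is measurable in $\omega$.

### A.1. Proof of Proposition 2

Add customers who visit no firm until $\omega$ is a probability measure, and draw $u^1,\dots,u^K$ independently from it. Almost surely all finite entries $u_i^k$ are distinct. Let $\tilde\Psi_i(\tau)$ be the fraction of the sample that buys from firm $i$ under $\tau$.

We use the Vapnik–Chervonenkis inequality (Devroye and Lugosi 2001, Chapter 3). If a class of events has at most $S$ traces on any $K$ points, then the expected supremum of the absolute difference between empirical and true probabilities is at most $2\sqrt{2\log(2S)/K}$.

Apply it to the events "buys from a firm in $U$ under $\tau$". On $K$ points, each $\tau_i$ produces at most $K+1$ patterns of the inequalities $u_i^k\le\tau_i$. These patterns determine all purchases, so we may take $S=2^N(K+1)^N$, and then $2S\le(8K)^N$. The $\ell_1$ norm of a vector is at most twice its largest absolute subset sum. Hence some sample with distinct finite entries satisfies

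$$\sup_\tau\|\Psi^\omega(\tau)-\tilde\Psi(\tau)\|\le4\sqrt{2N\log(8K)/K}.\tag{6}$$

Let $m_{ki}$ be the rank of $u_i^k$ among all finite entries of this sample, with $m_{ki}=\infty$ if $u_i^k=\infty$. Let $\hat\omega$ be the resulting elementary scenario.

Fix $y$, and let $\tau$ clear $y$ in $\hat\omega$. Put $\tau_i':=1$ if $\tau_i=1$. Otherwise put $\tau_i':=\max\{u_i^k:m_{ki}\le NK\tau_i\}$, where the maximum of the empty set is 0. In both cases

$$u_i^k\le\tau_i'\iff m_{ki}\le NK\tau_i.$$

So every member of row $k$ makes the same purchase under $\tau$ as $u^k$ does under $\tau'$, unless $m_{ki}-1<NK\tau_i<m_{ki}$ for some $i$. At most $N$ rows are exceptional, which gives

$$\|\Psi^{\hat\omega}(\tau)-\tilde\Psi(\tau')\|\le2N/K.$$

By Claim 2, (6) and $K\ge N$,

$$\|s(y,\hat\omega)-s(y,\omega)\|\le\frac{2N}{K}+4\sqrt{\frac{2N\log(8K)}{K}}\le8\sqrt{\frac{N\log(8K)}{K}}.\qquad∎$$

### A.2. Proof of Proposition 3

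Since $|\omega|\le1$, the cutoffs $e_j$ clear the stocks $e_j$, and the cutoffs $e_i+e_j$ clear the stocks $e_i+e_j$. It follows that

$$w_{ij}(\omega)=\omega\{u_i<u_j<\infty\}.$$

Write $w$ for the right side of the proposition, and let $\tau$ clear $y$. A customer who buys within $A$ under $\tau$ buys from the same firm under $\tau^A$. Any additional customer of $j\in A$ under $\tau^A$ has $u_i<u_j<\infty$ for some $i\notin A$. Thus

$$\sum_{j\in A}|\Psi_j(\tau^A)-\Psi_j(\tau)|\le w.$$

Put $y':=\Psi(\tau^A)+\ell(y)^A$. Then $\|y'-y^A\|\le w$. Also $\tau^A$ clears $y'$, so $\ell(y')=\ell(y)^A$. By Claim 1(a),

$$\sum_{j\in A}|s_j(y)-s_j(y^A)|=\|\ell(y')-\ell(y^A)\|\le w.\qquad∎$$

## Appendix B: Proof of Theorem 1

Put $\omega^\circ:=\omega/\max\{1,|\omega|\}$, and define

$$S_i(y):=E[s_i(y,\omega^\circ)],\qquad G_i(y):=S_i(y)-\kappa_iy_i.$$

Claim 2 with $\tau'=\tau$ gives $\|s(y,\omega)-s(y,\omega^\circ)\|\le(|\omega|-1)^+$. The right side of (5) equals $\theta/3$, so

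$$|E[s_i(y,\omega)]-S_i(y)|=|g_i(y)-G_i(y)|\le\theta/3.\tag{7}$$

Call a block with levels $y$ *accurate* if $|\bar s_i(z)-S_i(z,y_{-i})|\le\theta$ for all $z\in\Gamma$ and all $i$ with $y_i=1$.

### B.1. Correctness and length of the procedure

By Claim 3 below, all blocks are accurate with probability at least $1-\delta$. We work on this event.

By Claim 4, the firms compute consistent proposals. By Claim 5, there are fewer than $R$ objections in total, so some round has none. After that round the forecasts and the proposal are unchanged, and every firm accepts again. By induction, every firm accepts the last proposal $y$.

Fix a firm $i$. Tracing its acceptances backward, we reach a proposal $y'$ with $(y')^{A_i}=y^{A_i}$ at which its largest estimated gain was at most $5\lambda$. By accuracy,

$$G_i(z,y'_{-i})-G_i(y')\le5\lambda+2\theta\qquad\text{for all }z\in\Gamma.$$

By (8) below, replacing $y'$ with $y$ changes each of the two terms by at most $3\lambda/4$. By Claim 1(c), $G_i$ is 1-Lipschitz in $y_i$. It is decreasing for $y_i\ge1$, because $|\omega^\circ|\le1$. Allowing all $z\ge0$ therefore adds at most $1/H$. Using (7), $\theta\le\lambda/16$ and $1/H\le\lambda/12$, we obtain

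$$\Delta(y)\le5\lambda+2\theta+\frac{3\lambda}{2}+\frac1H+\frac{2\theta}{3}\le7\lambda=\epsilon.$$

It remains to count periods. We have $K=\tilde O(n\epsilon^{-2})$. By (2), $\log|\Sigma|=\tilde O(n^2\epsilon^{-2})$, so $R=\tilde O(n^3\epsilon^{-4})$. Steps 1 and 2 use $O(n^5)$ blocks. A response has $\lceil\log_2(H+2)\rceil$ bits, so a round uses $\tilde O(n^4)$ blocks. Hence $B=\tilde O(n^7\epsilon^{-4})$, $M=\tilde O(n^4\epsilon^{-2})$, and $BM=\tilde O(n^{11}\epsilon^{-6})$. ∎

### B.2. Accuracy of the blocks

**CLAIM 3.** *With probability at least $1-\delta$, all blocks are accurate.*

*Proof.* Condition on the history before a block, which fixes its levels $y$. Throughout the block, $y\le x_t$, and no coordinate of $x_t$ exceeds one.

We first bound the effect of carryover. Put $b_t:=(s(x_t,\omega_t)-y)^+$. Then $s(x_t,\omega_t)\le y+b_t\le x_t$. By Claim 1(b) and (a),

$$\|s(x_t,\omega_t)-s(y,\omega_t)\|=\|s(y+b_t,\omega_t)-s(y,\omega_t)\|\le2\|b_t\|.$$

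Within the block,

$$x_{t+1}\le\max\{y,\ x_t-s(x_t,\omega_t)\}\le x_t-b_t,$$

and $b_t\le x_t$ in its last period. Summing gives $\sum_t\|b_t\|\le n$.

By Claim 1(c), if $y_i=1$ then $\bar s_i(z)$ is therefore within $2n/M\le\theta/3$ of

$$\frac1M\sum_ts_i((z,y_{-i}),\omega_t).$$

The summands are iid and lie in $[0,1]$. By (7), their mean is within $\theta/3$ of $S_i(z,y_{-i})$. By Hoeffding's inequality and (4), the block is inaccurate with probability at most

$$2n(H+1)e^{-2M\theta^2/9}\le\delta/B.$$

A union bound over the blocks finishes the proof. ∎

### B.3. Communication and proposals

**CLAIM 4.** *Suppose that all blocks are accurate.*

1. *Every broadcast delivers to firm $j$ exactly the messages of the firms in $A_j$.*
2. *For every firm $j$ and every $y\ge0$,*
$$|S_j(y)-S_j(y^{A_j})|\le3\lambda/8.\tag{8}$$
3. *In every round the proposal exists, and firm $j$ computes its coordinates in $A_j$ correctly.*

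*Proof.*

1. If label $i$ is unused, the two blocks of Step 1 for $(i,j)$ have the same levels. Then $a^0_{ij}-a^1_{ij}\le2\theta$, and no link is declared. On a declared link, a block carrying the bit $b$ produces an average within $2\theta$ of $a^b_{ij}$. The two reference values are more than $4\theta$ apart, so the bit is decoded correctly. Messages travel only along links, and $n$ sweeps suffice for every shortest path.

2. If there is no link $i\to k$, then $E[w_{ik}(\omega^\circ)]\le4\theta+2\theta$. This also holds for an unused label $i$, for which $w_{ik}=0$. No link enters $A_j$ from outside, and there are at most $n^2/4$ pairs with $i\notin A_j$ and $k\in A_j$. Proposition 3 gives the bound $6\theta n^2/4=3\lambda/8$.

3. If $i\in A_j$, then $A_i\subseteq A_j$. So after Step 2, firm $j$ knows $A_i$ for every $i\in A_j$. Let $W$ be a component with ancestor set $A$. The set $A\setminus W$ is a union of components with strictly smaller ancestor sets, and for $i\in W$ the function $\hat g_i$ depends only on $y^A$.

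   Fix the coordinates in $A\setminus W$. By Claim 1, each $\hat g_i$ is 3-Lipschitz and concave in $y_i$. The forecast game on $[0,1]^W$ thus has an equilibrium (Rosen 1965). Rounding it down to $\Gamma^W$ changes every deviation gain by at most $6n/H\le\lambda$. Hence the point required in Step 3(a) exists.

   This point is a deterministic function of the links and forecasts within $A$. The update (3) for firm $i$ depends only on its forecast, its response, $A_i$ and $y^{A_i}$. By part 1 and induction on rounds, all copies of a forecast agree, and so do all calculations of a coordinate. ∎

### B.4. The number of objections

**CLAIM 5.** *If all blocks are accurate, each firm objects at most $2\lambda^{-2}\log|\Sigma|$ times.*

*Proof.* Order $\Omega_K$, and let $\hat\omega$ be its first member whose sales are uniformly within $\lambda/2$ of those of $\omega^\circ$. It exists by Proposition 2. It is a measurable function of $\omega$, because the condition can be checked at rational $y$. Let $\nu_i^*$ be the distribution of $(\hat\omega,\zeta)$, where $\zeta$ is an independent Bernoulli variable with mean $\kappa_i$. By (8),

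$$\big|E_{\nu_i^*}[\phi_i(y,\sigma)]-G_i(y)\big|\le\lambda/2+3\lambda/8\le\lambda\qquad\text{for all }y\ge0.\tag{9}$$

Suppose that firm $i$ objects to $y$ with $z$, and put

$$f(\sigma):=\phi_i((z,y_{-i}),\sigma)-\phi_i(y,\sigma).$$

Claim 1(c) gives $|f|\le1$. The choice of the proposal gives $E_{\nu_i}f\le\lambda$. Accuracy gives $G_i(z,y_{-i})-G_i(y)>5\lambda-2\theta\ge4\lambda$, so (9) gives $E_{\nu_i^*}f\ge2\lambda$.

Write $\mathrm{KL}$ for relative entropy. By (3) and Hoeffding's lemma,

$$\begin{aligned}\mathrm{KL}(\nu_i^*\,\|\,\nu_i')-\mathrm{KL}(\nu_i^*\,\|\,\nu_i)&=-\lambda E_{\nu_i^*}f+\log E_{\nu_i}e^{\lambda f}\\&\le-2\lambda^2+\lambda^2+\lambda^2/2=-\lambda^2/2.\end{aligned}$$

The relative entropy is initially at most $\log|\Sigma|$, is never negative, and changes only when firm $i$ objects. ∎

## Appendix C: Proof of Theorem 2

With accuracy $n^{-5}$ and failure probability $1/n$, Steps 1–3 take $\tilde O(n^{41})$ periods. Fix an integer $C_0$ such that they take at most $C_0n^{42}$ periods for all $n\ge2$.

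The rule runs in epochs $k=1,2,\dots$. Epoch $k$ has $n=2^k$ and lasts $C_0n^{43}$ periods. At its start, each firm draws a label uniformly from $\{1,\dots,n\}$ and begins to measure quantities in units of $n^4$. It runs Steps 1–3 with accuracy $n^{-5}$ and failure probability $1/n$, and keeps the resulting level until the epoch ends. Stock carried over from earlier epochs is at most one unit.

The labels are distinct except with probability at most $N^2/n$. In the new units the scenario is $\omega/n^4$. Since $(x-1)^+\le x^2/4$,

$$E\big(|\omega|/n^4-1\big)^+\le\frac{V}{4n^8}\le\frac{n^{-5}}{84n^2}\qquad\text{if }n\ge21V.$$

Sales and profits scale with the unit. So for $n\ge21V$, Theorem 1 shows that the final levels of the epoch satisfy $\Delta\le1/n$ in the original units, except with probability at most $(N^2+1)/n$.

Call a period *bad* if $\Delta(y_t)>\epsilon$, and put $D:=N^2+2+21V+1/\epsilon$. The expected number of bad periods in epoch $k$ is at most $C_0Dn^{42}$. This follows from the previous paragraph if $n\ge\max\{21V,1/\epsilon\}$, and from the length of the epoch otherwise.

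If $T$ lies in epoch $k\ge2$, then $T\ge C_02^{43(k-1)}$. The expected number of bad periods up to $T$ is at most

$$2C_0D\,2^{42k}=O\big(D\,T^{42/43}\big),$$

with an absolute implied constant. Enlarging the constant covers the first epoch and gives the stated bound.

The failure probabilities are summable over the epochs. By the Borel–Cantelli lemma, almost surely all late epochs end with $\Delta\le2^{-k}$. For every $\epsilon>0$, each sufficiently late epoch then has at most $C_02^{42k}$ bad periods, so the bad periods have density zero. Proposition 1 gives the last statement. ∎

## Appendix D: Proof of Theorem 3

We reduce from Pure-Circuit. An instance consists of nodes and gates, and each node is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes so that the following hold.

- A NOT gate with input $b\in\{0,1\}$ outputs $1-b$.
- A NOR gate outputs 1 if both of its inputs are 0, and outputs 0 if either input is 1.
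- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input if the input is in $\{0,1\}$.

The nodes of a gate are distinct. The problem is PPAD-complete even if each node is the input of exactly one gate (Deligkas et al. 2022, Corollary 2.3).

### D.1. A market for a directed graph

Take a simple directed graph in which every vertex $i$ has in-degree $m_i\in\{1,2\}$ and out-degree at most three. Make each vertex a firm. The customer of firm $j$ has each out-neighbor of $j$ as her second choice with probability $a/3$. Put

$$p:=a/6,\qquad\kappa_i:=\frac12+\frac{p^{m_i}}{4},\qquad\epsilon:=2^{-12}p^2.$$

Write $v_j:=(1-y_j)^+$. Firm $i$ faces the demand

$$\bar d_i=d_i+\sum_{j\to i}\xi_{ij}v_j,$$

where, for fixed $i$, the variables $d_i$ and $\xi_{ij}$ are independent Bernoulli variables with means $1/2$ and $p$. The right derivative of $g_i(\cdot,y_{-i})$ at $z$ is $P[\bar d_i>z]-\kappa_i$. With $z_i^*:=\min\{1,\sum_{j\to i}v_j\}$, we have

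$$P[\bar d_i>z]\ \begin{cases}\ge\frac12+\frac12p^{m_i}&\text{if }z<z_i^*,\\[2pt]=\frac12&\text{if }z_i^*\le z<1,\\[2pt]\le2p\le\frac13&\text{if }z\ge1.\end{cases}$$

The derivative is thus at least $p^2/4$ below $z_i^*$ and at most $-p^2/4$ above it. Every $\epsilon$-equilibrium therefore has $|y_i-z_i^*|\le4\epsilon/p^2$, which gives

$$\Big|v_i-\Big(1-\sum_{j\to i}v_j\Big)^+\Big|\le2^{-10}.\tag{10}$$

These are the approximate equilibrium conditions of a public goods game. Papadimitriou and Peng (2021, Theorem 5.1) proved that game PPAD-hard at inverse polynomial accuracy. We need constant accuracy and bounded degree, so we give a direct reduction.

### D.2. The gates

First ignore the error in (10). A vertex with one input $v$ computes $1-v$, and two such vertices in series copy $v$. A vertex fed by $v$ and by a copy of $v$ computes $F(v):=(1-2v)^+$. The function $\psi:=F\circ F$ equals 0 on $[0,1/4]$ and 1 on $[1/2,1]$.

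Read values in $[0,1/4]$ as 0, values in $[3/4,1]$ as 1, and all others as $\bot$. Use the following gadgets:

$$\text{NOT: }\psi(1-v),\qquad\text{NOR: }\psi\big((1-v-v')^+\big),\qquad\text{PURIFY: }\big(\psi(v),\ 1-\psi(1-v)\big).$$

Whenever a gate prescribes an output, the gadget gives exactly that value. In addition, the first output of PURIFY is 1 if $v\ge1/2$, and the second is 0 if $v\le1/2$.

Each gadget is acyclic, with depth at most eight and in-degrees at most two. Under (10), its outputs differ from these formulas, evaluated at the actual inputs, by at most $(2^8-1)2^{-10}<1/4$. So every gate is satisfied. The assembled graph has linear size. Since each circuit node feeds one gadget, all out-degrees are at most three. Any $\epsilon$-equilibrium of its market thus solves the circuit. ∎

## Appendix E: Proof of Theorem 4

### E.1. A family of markets

Let $\rho$ be a distribution on $[1/4,3/4]$. Let $\chi:\mathbb R_+\to\mathbb R$ be $\frac12$-Lipschitz and zero on $[1,\infty)$. In the market $(\rho,\chi)$, all first visits precede all second visits, and a period has one of three equally likely types.

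1. Only firm 1 has customers. Their mass has distribution $\rho$, and they have no second choice.
2. Firm 1 has a unit mass of customers, indexed by $v\in(0,1]$ in order of arrival. Of those at $v$, a fraction $\frac12-\chi'(v)$ have firm 2 as second choice. Firm 3 has a unit mass of customers, all with firm 2 as second choice. Firm 2 has a mass $\xi$ of customers with no second choice, where $\xi$ is uniform on $[0,1/2]$.
3. The period is as in type 2, with firms 2 and 3 exchanged and with $\chi$ replaced by zero.

Firm 1's demand does not depend on $\chi$ or on its rivals' levels. Since $\kappa_1=5/6$, its best responses are the medians of $\rho$.

Put $\beta:=(1-y_1)^+/2$. Firm 2's demands in the three types are

$$0,\qquad\xi+(1-y_3)^++\beta+\chi(y_1),\qquad1.$$

Since $\kappa_2=1/2$, its unique best response is the smaller of 1 and the median of the middle expression. The same reasoning applies to firm 3. Every equilibrium therefore satisfies

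$$y_2=\min\{1,\ \tfrac54-y_3+\beta+\chi(y_1)\},\qquad y_3=\min\{1,\ \tfrac54-y_2+\beta\}.$$

If $\chi(y_1)>0$ and $y_2<1$, then $y_2+y_3>\frac54+\beta$, which contradicts the second equation. In the same way, $\chi(y_1)<0$ forces $y_3=1$. So at every equilibrium,

$$\chi(y_1)>0\ \Rightarrow\ y_2=1,\qquad\qquad\chi(y_1)<0\ \Rightarrow\ y_2\le3/4.\tag{11}$$

The family is convex, and it is complete under the metric

$$d\big((\rho,\chi),(\tilde\rho,\tilde\chi)\big):=\|\rho-\tilde\rho\|_{\mathrm{TV}}+2\sup|\chi-\tilde\chi|.$$

Because $\xi$ has density 2, the distributions of the sales vector in two markets, at any given levels, are within $d$ in total variation. Coupling period by period shows that the distributions of the first $t$ periods of play are within $td$.

### E.2. Construction of a market without convergence

Suppose that under some three rules, in every market of the family, $y_t$ converges almost surely to an equilibrium, which may be random. We construct markets $(\rho_k,\chi_k)$ and nondegenerate closed intervals $I_k$ such that $I_k$ is the set of medians of $\rho_k$ and $\chi_k=0$ on $I_k$. Start with $I_1=[1/4,3/4]$, with $\rho_1$ uniform on its two endpoints, and with $\chi_1=0$ and $t_0=0$.

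At stage $k$, let $Y:=\lim_ty_{1,t}$ under $\rho_k$. Then $Y\in I_k$ almost surely. Since firm 1 sees only its own sales, the distribution of $Y$ does not depend on $\chi$. Among sufficiently many disjoint intervals in the interior of $I_k$, choose a nondegenerate closed one, $I_{k+1}$, with $P[Y\in I_{k+1}]<2^{-k}$. For a small $\eta_k>0$, put

$$\chi_{k+1}(v):=(1-\eta_k)\chi_k(v)+(-1)^k\frac{\eta_k}{2}\operatorname{dist}\big(v,\ I_{k+1}\cup[1,\infty)\big).$$

This function vanishes on $I_{k+1}$ and has sign $(-1)^k$ on $I_k\setminus I_{k+1}$. By (11) and the assumed convergence, there is a period $t_k>t_{k-1}$ such that the event

$$E_k:=\Big\{(-1)^k\big(y_{2,t_k}-\tfrac78\big)>\tfrac1{16}\Big\}$$

has probability greater than $1-2^{-k}$ in the market $(\rho_k,\chi_{k+1})$.

Now obtain $\rho_{k+1}$ by mixing into $\rho_k$, with a small weight $\eta_k'>0$, the uniform distribution on the two endpoints of $I_{k+1}$. The set of medians of $\rho_{k+1}$ is $I_{k+1}$. This completes the stage.

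Each of the weights $\eta_k',\eta_{k+1},\eta_{k+1}',\dots$ is chosen after $t_k$ and can be arbitrarily small. Choose them so that, for every $k$, the changes made after the choice of $t_k$ have total $d$-length at most $2^{-k}/t_k$. The markets then converge to a member of the family in which $P[E_k]\ge1-2^{1-k}$ for all $k$.

By the Borel–Cantelli lemma, in this market all but finitely many $E_k$ occur almost surely. Thus $y_{2,t}$ is infinitely often above $15/16$ and infinitely often below $13/16$. This contradicts the assumed convergence. ∎

## References

Azevedo, E. M., J. D. Leshno. 2016. A supply and demand framework for two-sided matching markets. *Journal of Political Economy* **124**(5) 1235–1268.

Babichenko, Y. 2012. Completely uncoupled dynamics and Nash equilibria. *Games and Economic Behavior* **76**(1) 1–14.

Babichenko, Y. 2016. Query complexity of approximate Nash equilibria. *Journal of the ACM* **63**(4).

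Babichenko, Y., A. Rubinstein. 2017. Communication complexity of approximate Nash equilibria. *Proceedings of the ACM Symposium on Theory of Computing*.

Bravo, M., D. S. Leslie, P. Mertikopoulos. 2018. Bandit learning in concave $N$-person games. arXiv:1810.01925.

Burnetas, A. N., C. E. Smith. 2000. Adaptive ordering and pricing for perishable products. *Operations Research* **48**(3) 436–443.

Deligkas, A., J. Fearnley, A. Hollender, T. Melissourgos. 2022. Pure-Circuit: Strong inapproximability for PPAD. arXiv:2209.15149.

Devroye, L., G. Lugosi. 2001. *Combinatorial Methods in Density Estimation*. Springer, New York, NY.

Foster, D. P., H. P. Young. 2006. Regret testing: Learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics* **1**(3) 341–367.

Germano, F., G. Lugosi. 2007. Global Nash convergence of Foster and Young's regret testing. *Games and Economic Behavior* **60**(1) 135–154.

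Goldberg, P. W., A. Roth. 2013. Bounds for the query complexity of approximate equilibria. *Electronic Colloquium on Computational Complexity*, Report TR13-136.

Hardt, M., G. N. Rothblum. 2010. A multiplicative weights mechanism for privacy-preserving data analysis. *Proceedings of the IEEE Symposium on Foundations of Computer Science*.

Hart, S., Y. Mansour. 2010. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior* **69**(1) 107–126.

Huh, W. T., P. Rusmevichientong. 2009. A nonparametric asymptotic analysis of inventory planning with censored demand. *Mathematics of Operations Research* **34**(1) 103–123.

ICML. 2026. Deep reinforcement learning finds Bayes-Nash equilibrium in competitive newsvendor problems. Paper at the *International Conference on Machine Learning*. URL `https://icml.cc/virtual/2026/poster/62273`.

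Lippman, S. A., K. F. McCardle. 1997. The competitive newsboy. *Operations Research* **45**(1) 54–65.

Mahajan, S., G. van Ryzin. 2001. Inventory competition under dynamic consumer choice. *Operations Research* **49**(5) 646–657.

Netessine, S., N. Rudi. 2003. Centralized and competitive inventory models with demand substitution. *Operations Research* **51**(2) 329–335.

Olsen, T. L., R. P. Parker. 2014. On Markov equilibria in dynamic inventory competition. *Operations Research* **62**(2) 332–344.

Papadimitriou, C., B. Peng. 2021. Public goods games in directed networks. arXiv:2106.00718.

Parlar, M. 1988. Game theoretic analysis of the substitutable product inventory problem with random demands. *Naval Research Logistics* **35**(3) 397–409.

Rakhshan, M. 2016. Maximum a posteriori learning in demand competition games. arXiv:1611.10270.

Rosen, J. B. 1965. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica* **33**(3) 520–534.

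Zeinalzadeh, A., A. Alptekinoğlu, G. Arslan. n.d. Distribution-free learning in inventory competition. Manuscript.

Zeinalzadeh, A., A. Alptekinoğlu, G. Arslan. 2012. Learning in infinite-horizon inventory competition with total demand observations. *Proceedings of the American Control Conference*.
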